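\documentclass[conference,letterpaper]{IEEEtran}
\usepackage{amsmath,amssymb,amsthm}
\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\newtheorem{proposition}{Proposition}
\newtheorem{corollary}{Corollary}
\theoremstyle{definition}
\newtheorem{definition}{Definition}
\newtheorem{remark}{Remark}
\newcommand{\F}{\mathbb F}
\newcommand{\RZ}{\mathsf Z}
\newcommand{\RX}{\mathsf X}
\newcommand{\RY}{\mathsf Y}
\newcommand{\RF}{\mathsf F}
\newcommand{\RK}{\mathsf K}
\newcommand{\RG}{\mathsf G}
\newcommand{\RJ}{\mathsf J}
\newcommand{\Zw}{\mathsf Z_{\mathrm w}}
\newcommand{\cX}{\mathcal X}
\newcommand{\cY}{\mathcal Y}
\newcommand{\cZ}{\mathcal Z}
\newcommand{\cW}{\mathcal W}
\newcommand{\cF}{\mathcal F}
\newcommand{\cR}{\mathcal R}
\newcommand{\cP}{\mathcal P}
\newcommand{\cB}{\mathcal B}
\newcommand{\CW}{C_{\mathrm W}}
\newcommand{\CS}{C_{\mathrm S}}
\newcommand{\RL}{R_{\mathrm L}}
\DeclareMathOperator{\mcf}{mcf}
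\DeclareMathOperator{\spn}{span}

\title{Wiretap Secret Key Capacity of Linear Sources on Cactus Graphs, and the Graphs on Which Linear Schemes Are Always Optimal}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
Vippathalla, Chan, Kashyap and Zhou found the wiretap secret key capacity and the minimum leakage rate for omniscience of a pairwise independent network (PIN) on a tree with a linear wiretapper. We find both quantities for every finite linear source that factorizes over a \emph{cactus}, again with an arbitrary linear wiretapper. One linear non-interactive scheme attains both. Over every finite field, the cacti are exactly the connected graphs on which linear schemes are optimal for all PIN sources and all linear wiretappers. For a PIN on an arbitrary graph, we find both quantities when the entropy of the linear wiretapper is at most the secret key capacity without side information, and for almost all linear wiretappers over large fields of fixed characteristic. We also settle three-user finite linear sources in characteristic two. The capacity of a general PIN with a general linear wiretapper remains open.
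\end{abstract}

\section{Introduction}

Csisz\'ar and Narayan \cite{cn} determined the multiterminal secret key capacity $\CS$ for a wiretapper who only hears the public discussion. They showed that an optimal key can be extracted after all users have learned the whole source. When the wiretapper also has side information, the capacity $\CW$ is in general only known to lie between bounds \cite{cn,ga}. Chan, Kashyap, Vippathalla and Zhou \cite{ckvz} related $\CW$ to the smallest rate $\RL$ at which a communication for omniscience leaks information. They found both quantities for two-user finite linear sources (FLS).

The work closest to ours is that of Vippathalla, Chan, Kashyap and Zhou \cite{tree}. For a PIN on a tree, with edge variables $\RY_e$ and a linear wiretapper $\Zw$, their main theorem says that
\begin{equation}\label{eq:tree}
\CW=\min_e H(\RY_e|\Zw),\qquad \RL=H(\RZ_V|\Zw)-\CW,
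\end{equation}
and that a linear scheme attains both values. They conjectured that the second identity, called duality, and the optimality of linear schemes hold for every FLS, and they singled out general PIN sources as an unresolved case. Later they added a constraint on the discussion rate for trees \cite{long} and treated minimally connected hypergraphs \cite{itw}. Trees whose edges are tapped through independent noisy channels were studied in \cite{ps}. In each of these cases, the unconstrained capacity is set by a single edge whose removal separates the users. To our knowledge, the problem with an arbitrary linear wiretapper has not been solved for PIN sources on any graph with a cycle.

We solve it on every cactus, that is, every connected graph in which each edge lies on at most one cycle. The source need not be a PIN: it may be any FLS whose distribution factorizes over the cactus. Each set of two or more edges on a cycle contributes a new term to \eqref{eq:tree}, which involves their G\'acs--K\"orner common information given $\Zw$. We then show that no other graph can be added while keeping linear schemes optimal. On every other connected graph, and over every finite field, there is a PIN with a linear wiretapper for which a nonlinear scheme is strictly better. This decides the linearity half of the conjecture graph by graph.

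On arbitrary graphs we prove both halves of the conjecture for PIN sources with $H(\Zw)\le\CS$. For the linearity half, this threshold cannot be multiplied by any factor larger than one. We also prove both halves for PIN sources with almost any linear wiretapper over large fields of fixed characteristic, and for all three-user FLS in characteristic two.

Several ideas come from earlier work. The upper bound is the one in \cite{cn}, with auxiliary variables modelled on those of \cite{tree}. Aligning the communication with the wiretapper is the method of \cite{ckvz,tree}. We obtain the alignment from the theory of non-commutative rank \cite{fr,iqs}. The nonlinear scheme borrows two devices from secure computation: shifting a secret-shared table \cite{fkn,ikmop}, and multiplying shares locally \cite{bgw}. Courtade and Halford \cite{ch} showed that scalar linear schemes can need more transmissions than vector linear ones, whereas our separation concerns the key rate and covers all block lengths. In a related quantum problem, Alabi and Varshney \cite{av} distil conference keys from stabilizer sources using filters that need not be stabilizer operations.

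Section~\ref{sec:problem} sets up the problem and Section~\ref{sec:results} states the results. Section~\ref{sec:proofs} proves the capacity formulas, Section~\ref{sec:protocol} gives the nonlinear protocol, and Section~\ref{sec:conc} lists what is left open.

\section{Problem formulation}\label{sec:problem}

Let $V=\{1,\dots,m\}$, $m\ge2$, be the set of users. User $i$ observes $n$ i.i.d.\ samples $\RZ_i^n$, and the wiretapper observes $\Zw^n$. We write $\RZ_B=(\RZ_i:i\in B)$. The users may use private randomness and may talk in public for any number of rounds. The transcript is $\RF$. Throughout, $q$ is a power of a prime $p$, and \emph{logarithms are to base $q$}.

\subsection{Secure Omniscience}
In an omniscience scheme, every user recovers $\RZ_V^n$ with probability tending to one. Its leakage rate is $\limsup_n\frac1nI(\RF\wedge\RZ_V^n|\Zw^n)$, and $\RL$ is the infimum of these rates. Omniscience is \emph{perfect} if the recovery never fails.

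\subsection{Secret Key Agreement}
In a key agreement scheme, every user recovers a key $\RK\in\mathcal K$ with probability tending to one, and $\log|\mathcal K|-H(\RK|\RF,\Zw^n)\to0$. Its rate is $\liminf_n\frac1n\log|\mathcal K|$, and $\CW$ is the supremum of these rates. We write $\CS$ for the same quantity with $\Zw$ replaced by a constant.

\subsection{Linear sources on graphs}
In an FLS over $\F_q$, each of $\RZ_1,\dots,\RZ_m,\Zw$ is a linear function of a uniform vector $\RX$ over $\F_q$. Let $\cX$ be the space of linear forms in $\RX$. We identify $\RZ_B$ and $\Zw$ with the subspaces $\cZ_B,\cW\subseteq\cX$ spanned by their components, so that entropy is dimension. A bar denotes the image in $\bar\cX=\cX/\cW$. For example, $H(\RZ_B|\Zw)=\dim\bar\cZ_B$.

A scheme is \emph{linear} if each message is an $\F_p$-linear function of the sender's observations, the earlier messages, and the sender's private randomness, taken to be a uniform vector over $\F_p$. This includes all $\F_q$-linear schemes. The key and the decoders may be arbitrary functions.

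All graphs $G=(V,E)$ are simple and connected. A \emph{PIN on $G$} has independent uniform vectors $\RY_e\in\F_q^{n_e}$, $n_e\ge0$, which together form $\RX$. Each user observes the vectors on its incident edges, and $n_w=\dim\cW$. More generally, $\RZ_V$ \emph{factorizes over $G$} if
\[
P_{\RZ_V}(\zeta_1,\dots,\zeta_m)=\prod_{ij\in E}\psi_{ij}(\zeta_i,\zeta_j)
\]
for some nonnegative functions $\psi_{ij}$. This puts no condition on $\Zw$. A PIN on $G$ factorizes over $G$. So does a hypergraphical source in which each hyperedge induces a connected subgraph of $G$. Every Markov chain on a tree, and hence every two-user source, factorizes over a tree.

Partitions $\cP$ of $V$ always have at least two blocks. For a PIN, let $n(\cP)$ be the sum of $n_e$ over the edges that join different blocks. Then \cite{pin}
\begin{equation}\label{eq:strength}
\CS=\min_{\cP}\frac{n(\cP)}{|\cP|-1}.
\end{equation}

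\subsection{Motivating example}
On a tree, \eqref{eq:tree} gives $\CW=\CS$ whenever $\Zw$ is independent of each single edge. The proof in \cite{tree} reduces everything to this case. On a cycle the implication fails. Take a triangle with one symbol on each of its edges $a,b,c$, so that $\CS=3/2$. Both $\RY_a+\RY_b+\RY_c$ and $\RY_a+\RY_b$ are independent of each single edge. Theorem~\ref{thm:cactus} gives $\CW=3/2$ against the first of these wiretappers, but $\CW=1$ against the second. A formula for cycles must therefore look at several edges at once.

\section{Main results}\label{sec:results}

We use two known bounds, both valid for general sources.

\begin{proposition}[{\cite[Theorem 1]{ckvz}}]\label{prop:dual}
$\RL\ge H(\RZ_V|\Zw)-\CW$.
\end{proposition}

\begin{proposition}[\cite{cn}]\label{prop:cn}
For every function $\RJ$ of $\Zw$ and every partition $\cP$,
\[
\CW\le\frac{\sum_{B\in\cP}H(\RZ_B|\RJ)-H(\RZ_V|\RJ)}{|\cP|-1}.
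\]
\end{proposition}

Proposition~\ref{prop:cn} combines two results of \cite{cn}: $\CW$ is at most the private key capacity given $\RJ$, and that capacity obeys the partition bound.

The maximal common function $\mcf$ of several random variables is the variable of largest entropy that is a function of each of them. For linear functions of $\RX$ it corresponds to the intersection of their subspaces \cite{zero}. Put $\RJ_\cP=(\mcf(\RZ_B,\Zw):B\in\cP)$ and
\begin{align*}
I_\cP&=\frac{\sum_{B\in\cP}H(\RZ_B|\Zw)-H(\RZ_V|\RJ_\cP)}{|\cP|-1},\\
C^*&=\min_\cP I_\cP .
\end{align*}
The subspace of $\RJ_\cP$ lies between $\cZ_B\cap\cW$ and $\cW$, so $H(\RZ_B|\RJ_\cP)=H(\RZ_B|\Zw)$. The two propositions therefore give, for every FLS,
\begin{equation}\label{eq:converse}
\CW\le C^*,\qquad \RL\ge H(\RZ_V|\Zw)-C^*.
\end{equation}

\begin{definition}
An FLS is \emph{tight} if both bounds in \eqref{eq:converse} are attained, at some finite block length, by one linear non-interactive scheme with perfect omniscience and a perfectly secret key.
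\end{definition}

A tight source satisfies both halves of the conjecture of \cite{tree}. For an edge $e=ij$ and a set $S$ of at least two edges, define
\begin{align*}
\RY_e&=\mcf(\RZ_i,\RZ_j),\\
\RG_S&=\mcf\big((\RY_e,\Zw):e\in S\big),\\
\gamma(S)&=\frac{\sum_{e\in S}H(\RY_e|\Zw)-H(\RG_S|\Zw)}{|S|-1}.
\end{align*}
For a PIN, $\RY_e$ is the edge variable defined earlier.

\begin{theorem}\label{thm:cactus}
Let $(\RZ_V,\Zw)$ be an FLS such that $\RZ_V$ factorizes over a cactus $G$. Then the source is tight, and
\begin{align}
\CW&=\min\Big\{\min_{e}H(\RY_e|\Zw),\ \min_S\gamma(S)\Big\},\label{eq:cactus}\\
\RL&=H(\RZ_V|\Zw)-\CW.\notag
\end{align}
Here $e$ ranges over the bridges of $G$, and $S$ over the sets of at least two edges lying on a common cycle. An empty minimum is $+\infty$.
\end{theorem}

For a PIN on a tree this is \cite[Theorem 1]{tree}, because $H(\RY_e|\Zw)=H(\RY_e|\mcf(\RY_e,\Zw))$. For a single edge it is the two-user result of \cite{ckvz}. The next theorem does not assume a cactus.

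\begin{theorem}\label{thm:general}
An FLS is tight in each of the following cases.
\begin{enumerate}
\item[(a)] $\RZ_V$ is a PIN on any graph, and $H(\Zw)\le\CS$.
\item[(b)] $\RZ_V$ is a PIN on any graph with $M=\sum_en_e$ symbols, and $\cW$ avoids an exceptional set. For each $n_w$, this set contains at most a fraction $Mp^{m^2}/q$ of the $n_w$-dimensional subspaces. In this case $\CW=\min\{\CS,\,M-n_w\}$.
\item[(c)] There are three users and $p=2$.
\end{enumerate}
\end{theorem}

The schemes in Theorems~\ref{thm:cactus} and~\ref{thm:general}(a) are $\F_q$-linear. Those in Theorem~\ref{thm:general}(b) and (c) are $\F_p$-linear.

To show that the hypotheses of Theorems~\ref{thm:cactus} and~\ref{thm:general}(a) are sharp, put $\eta=1/(4q^6+6)$. Say that a source has a \emph{gap at $\lambda$} if
\[
\CW\ge H(\RZ_V|\Zw)-\RL\ge\lambda+\eta,
\]
while every linear key agreement scheme has rate at most $\lambda$ and every linear omniscience scheme has leakage rate at least $H(\RZ_V|\Zw)-\lambda$.

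\begin{theorem}\label{thm:sharp}
Let $q$ be any prime power.
\begin{enumerate}
\item[(a)] On every connected graph that is not a cactus, some PIN over $\F_q$ with a linear wiretapper has a gap at $3/2$.
\item[(b)] For every integer $k\ge1$, some four-user PIN over $\F_q$ with a linear wiretapper has $H(\Zw)=2k$, $\CS=2k-\frac13$, and a gap at $2k-\frac12$.
\end{enumerate}
\end{theorem}

Theorems~\ref{thm:cactus} and~\ref{thm:sharp}(a) together give a classification.

\begin{corollary}
For a connected graph $G$ and a prime power $q$, the following are equivalent.
\begin{enumerate}
\item $G$ is a cactus.
\item Linear schemes achieve $\CW$ for every PIN on $G$ over $\F_q$ and every linear wiretapper.
\item Linear schemes achieve $\RL$ for every such source.
\item Every FLS over $\F_q$ that factorizes over $G$ is tight.
\end{enumerate}
\end{corollary}

The proofs turn these questions into questions about configurations of points. The space of \emph{relations} of an FLS is
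\[
\cR=\Big\{z\in\cZ_1\times\dots\times\cZ_m:\ \sum_iz_i=0\Big\}.
\]

\begin{definition}
A \emph{placement} $u=(u_i:i\in V)$ assigns to each user a point of some vector space over $\F_q$. Let $r(u)$ be the dimension of $\spn\{u_i-u_j:i,j\in V\}$, and let
\[
T(u)=\Big\{\sum_iu_i\otimes\bar z_i:\ z\in\cR\Big\},\qquad f(u)=\dim T(u).
\]
The \emph{partition of $u$} groups the users that are at the same point.
\end{definition}

Since $\sum_i\bar z_i=0$, we have $T(u)\subseteq\spn\{u_i-u_j\}\otimes\bar\cX$. Injective affine maps of the points change neither $f$ nor $r$.

An FLS over $\F_q$ is also an FLS over $\F_p$. The $\F_p$-linear forms in $\RX$ are the traces of the $\F_q$-linear ones, so $\cX$, $\cZ_i$, $\cW$ and $\cR$ remain the same sets, with scalars restricted. A placement \emph{over $\F_p$} is one whose points have coordinates in $\F_p$. For such a placement, $r(u)$ and the set $T(u)$ are the same in both readings. Passing from $\F_q$ to $\F_p$ thus multiplies $f(u)$ and all entropies by the same constant.

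\begin{lemma}\label{lem:partition}
If the distinct points of $u$ are affinely independent and the partition of $u$ is $\cP$, then $f(u)=I_\cP\,r(u)$.
\end{lemma}

\begin{lemma}\label{lem:edges}
Suppose that $\RZ_V$ factorizes over $G$. For $e=ij$, oriented arbitrarily, let $\ell_e=u_i-u_j$ and $\cY_e=\cZ_i\cap\cZ_j$. Then
\[
T(u)=\sum_{e\in E}\ell_e\otimes\bar\cY_e .
\]
\end{lemma}

\begin{lemma}\label{lem:ach}
If $f(u)\ge C^*r(u)$ for every placement, then the source is tight, with an $\F_q$-linear scheme. If this holds for every placement over $\F_p$, then the source is tight, with an $\F_p$-linear scheme.
\end{lemma}

\begin{lemma}\label{lem:linear}
Let $u$ be a placement over $\F_p$ with $r(u)\ge1$, and let $\lambda=f(u)/r(u)$. Every linear key agreement scheme has rate at most $\lambda$. Every linear omniscience scheme has leakage rate at least $H(\RZ_V|\Zw)-\lambda$.
\end{lemma}

\section{Proofs}\label{sec:proofs}

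\subsection{Proof of Lemma~\ref{lem:partition}}
Let $u_B$ be the point of block $B$. For $z\in\cR$ put $z_B=\sum_{i\in B}z_i$. The tuples $(z_B)_{B\in\cP}$ so obtained are exactly the relations among the spaces $\cZ_B$. They form a space of dimension $\sum_B\dim\cZ_B-\dim\cZ_V$.

The points $u_B$ are affinely independent and $\sum_B\bar z_B=0$. Hence $\sum_Bu_B\otimes\bar z_B=0$ if and only if every $\bar z_B$ is zero, that is, if and only if $(z_B)$ is a relation among the spaces $\cZ_B\cap\cW$. Such relations form a space of dimension $\sum_B\dim(\cZ_B\cap\cW)-H(\RJ_\cP)$. Subtracting,
\[
f(u)=\sum_BH(\RZ_B|\Zw)-H(\RZ_V|\RJ_\cP).
\]
Since $r(u)=|\cP|-1$, the lemma follows. \qed

\subsection{Proof of Lemma~\ref{lem:edges}}
For $e=ij$ and $y\in\cY_e$, consider the relation with $y$ at $i$, $-y$ at $j$, and zero elsewhere. Its image in $T(u)$ is $\ell_e\otimes\bar y$. It is enough to show that the span $\cR_G$ of these relations is all of $\cR$.

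A value of $\RZ_i$ is a linear functional $\zeta_i$ on $\cZ_i$. A tuple $\zeta=(\zeta_i)$ has positive probability exactly when its entries extend to one functional on $\cX$, that is, when $\zeta$ annihilates $\cR$. Suppose that $\zeta$ annihilates $\cR_G$. For each edge $ij$, the functionals $\zeta_i$ and $\zeta_j$ agree on $\cZ_i\cap\cZ_j$, so they have a common extension to $\cX$. The pair $(\zeta_i,\zeta_j)$ then has positive probability, which forces $\psi_{ij}(\zeta_i,\zeta_j)>0$. By the factorization, $\zeta$ has positive probability, so it annihilates $\cR$. Hence $\cR_G=\cR$. \qed

\subsection{Proof of Lemma~\ref{lem:ach}}
The second statement is the first one applied over $\F_p$, so we prove the first. If $C^*=0$, the users publish everything. Otherwise write $C^*=k/n$ with positive integers $k,n$.

\emph{Choice of the key.} Let $A=\{v\in\F_q^m:\sum_iv_i=0\}$. A linear map $\pi:\bar\cX^n\to\F_q^k$ induces
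\[
\Pi_\pi:\cR^n\to A^k,\qquad z\mapsto(\pi(\bar z_i))_{i\in V},
\]
where $A^k$ is read as the space of $m$-tuples of vectors in $\F_q^k$ with sum zero. We claim that some $\Pi_\pi$ is onto, once $k$ and $n$ are multiplied by a suitable integer.

For a functional $\phi$ on $\bar\cX$, define $\rho_\phi:\cR\to A$ by $\rho_\phi(z)=(\phi(\bar z_i))_i$. The map $\pi$ is a $k\times n$ array of arbitrary functionals $\phi$, and $\Pi_\pi$ is the corresponding array of blocks $\rho_\phi$. Let $\cB$ be the linear space of all transposes $\Pi_\pi^T:(A^*)^k\to(\cR^*)^n$.

Take a subspace $N\subseteq(A^*)^k$, and let $U\subseteq A^*$ be the span of all components of its vectors. Then $\dim N\le k\dim U$. Because the blocks can be chosen separately, the images of $N$ under $\cB$ span
\[
\cB(N)=\Big(\sum_\phi\rho_\phi^TU\Big)^n .
\]
Represent a basis of $U$ by $v_1,\dots,v_r\in\F_q^m$, independent modulo the all-ones vector, and put $u_i=(v_1(i),\dots,v_r(i))$. Then $r(u)=r$. The space $\sum_\phi\rho_\phi^TU$ is spanned by the functionals $z\mapsto\phi(\sum_iv_l(i)\bar z_i)$. These span the coordinates of the map $z\mapsto\sum_iu_i\otimes\bar z_i$, so the space has dimension $f(u)$. Therefore
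\[
\dim\cB(N)=nf(u)\ge kr\ge\dim N .
\]
By Lemma~\ref{lem:blowup} in the Appendix, some $d\times d$ block matrix with blocks in $\cB$ is injective. Such a matrix is $\Pi_\pi^T$ for an array $\pi$ of size $kd\times nd$. This proves the claim, and we rename $(kd,nd)$ as $(k,n)$.

\emph{The communication.} User $i$ publishes a basis of
\[
\cF_i=\{z\in\cZ_i^n:\pi(\bar z)=0\}.
\]
Put $\cF=\sum_i\cF_i$. Suppose that $z=\sum_iz_i$, with $z_i\in\cZ_i^n$, satisfies $\pi(\bar z)=0$. Then $(\pi(\bar z_i))_i$ lies in $A^k$, so it equals $\Pi_\pi(z')$ for some $z'\in\cR^n$. It follows that $z=\sum_i(z_i-z_i')$ with $z_i-z_i'\in\cF_i$. Thus $\cF$ is the whole kernel of $z\mapsto\pi(\bar z)$ on $\cZ_V^n$.

Since $\Pi_\pi$ is onto and $m\ge2$, each $\bar\cZ_i^n$ is mapped onto $\F_q^k$. Hence $\cZ_i^n+\cF=\cZ_V^n$ for every $i$, which is perfect omniscience, and $H(\RZ_V^n|\RF)=k$.

Let the key consist of $k$ forms in $\cZ_V^n$ whose images under $\pi$ are a basis of $\F_q^k$. They are linearly independent modulo $\cF+\cW^n$, so the key is uniform and independent of $(\RF,\Zw^n)$. This also gives $H(\RZ_V^n|\RF,\Zw^n)=k$. Both bounds in \eqref{eq:converse} are attained. \qed

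\subsection{Proof of Lemma~\ref{lem:linear}}
By restricting scalars we may assume $q=p$. Let $\cZ_i'$ be the span of $\cZ_i^n$ and the private randomness of user $i$. Private randomness takes part in no relation, so the relations among the $\cZ_i'$ form $\cR^n$. The transcript spans a space $\cF=\sum_i\cF_i$ with $\cF_i\subseteq\cZ_i'$. Let $\mathcal G=\bigcap_i(\cZ_i'+\cF)$, with associated random variable $\RG$.

Take $g\in\mathcal G$ and users $i\ne j$. Choose $z_i\in\cZ_i'$ and $z_j\in\cZ_j'$ congruent to $g$ modulo $\cF$. Then $z_i-z_j-\sum_lh_l=0$ for some $h_l\in\cF_l$, and this is a relation. Modulo $\cF+\cW^n$ in the second factor, its image in $T(u)^n$ is $(u_i-u_j)\otimes g$. These images span a space of dimension $r(u)H(\RG|\RF,\Zw^n)$. Hence
\[
H(\RG|\RF,\Zw^n)\le n\lambda .
\]

Two linear functions $\mathsf A,\mathsf B$ of a uniform vector are independent given their $\mcf$. For any $\RK$ this gives $H(\RK|\mcf(\mathsf A,\mathsf B))\le H(\RK|\mathsf A)+H(\RK|\mathsf B)$. Suppose that every user recovers $\RK\in\mathcal K$ with error probability at most $\epsilon_n$. Applying the last inequality $m-1$ times, and then Fano's inequality, we get $H(\RK|\RG)\le m(1+\epsilon_n\log|\mathcal K|)$. Therefore
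\[
H(\RK|\RF,\Zw^n)\le n\lambda+m(1+\epsilon_n\log|\mathcal K|).
\]
For a secret key the left side is $\log|\mathcal K|-o(1)$, which proves the first statement. Taking $\RK=\RZ_V^n$ proves the second. \qed

\subsection{Proof of Theorem~\ref{thm:cactus}}
Let $\gamma$ be the right side of \eqref{eq:cactus}. Both parts of the proof use the following computation. Suppose that the nonzero vectors $(\ell_e:e\in S)$ are minimally dependent. They span a space of dimension $|S|-1$. Up to scaling they satisfy just one relation $\sum_e\mu_e\ell_e=0$, and every $\mu_e$ is nonzero. For $y_e\in\bar\cY_e$, it follows that $\sum_e\ell_e\otimes y_e=0$ exactly when $y_e=\mu_ey$ for one vector $y\in\bigcap_{e\in S}\bar\cY_e$. This intersection has dimension $H(\RG_S|\Zw)$. Hence
\begin{equation}\label{eq:circuit}
\dim\sum_{e\in S}\ell_e\otimes\bar\cY_e=(|S|-1)\,\gamma(S).
\end{equation}

\emph{Converse part.} Delete a bridge $e$, and place the two components at distinct points. Lemmas~\ref{lem:partition} and~\ref{lem:edges} give $I_\cP=H(\RY_e|\Zw)$ for this partition.

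Next delete a set $S$ of at least two edges of a cycle. The cycle breaks into $|S|$ arcs. These lie in different components, since otherwise some edge of the cycle would lie on a second cycle. So there are exactly $|S|$ components, and we place them at affinely independent points. Then $\ell_e=0$ for $e\notin S$. The vectors $(\ell_e:e\in S)$ are the sides of a closed polygon through all the points, so they are minimally dependent. By \eqref{eq:circuit} and the same two lemmas, $I_\cP=\gamma(S)$. Thus $\CW\le C^*\le\gamma$.

\emph{Achievability part.} We prove by induction on $r(u)$ that
\begin{equation}\label{eq:goal}
f(u)\ge\gamma\,r(u)\quad\text{for every placement }u.
\end{equation}
The case $r(u)=0$ is trivial. Otherwise $\ell_{e_0}\ne0$ for some edge $e_0$, because $G$ is connected. If $e_0$ is a bridge, let $S=\{e_0\}$. If not, orient the cycle through $e_0$ cyclically. Its vectors $\ell_e$ sum to zero, so the nonzero ones are dependent. Let $S$ index a minimally dependent subfamily of them.

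Put $L=\spn\{\ell_e:e\in S\}$ and $T_S=\sum_{e\in S}\ell_e\otimes\bar\cY_e$. In both cases $L\ne0$ and
\[
\dim T_S\ge\gamma\dim L .
\]
For a bridge this holds by the definition of $\gamma$, and for a cycle it follows from \eqref{eq:circuit}.

Let $u'$ be the placement $u$ reduced modulo $L$, so that $r(u')=r(u)-\dim L$. Reduction modulo $L$ maps $T(u)$ onto $T(u')$. By Lemma~\ref{lem:edges}, $T_S$ is a subspace of $T(u)$, and it is mapped to zero. By induction,
\[
f(u)\ge f(u')+\dim T_S\ge\gamma\,r(u')+\gamma\dim L=\gamma\,r(u).
\]
This proves \eqref{eq:goal}. With Lemma~\ref{lem:partition} it gives $C^*\ge\gamma$, so $C^*=\gamma$. Lemma~\ref{lem:ach} now shows that the source is tight. \qed

\begin{remark}
The same induction covers the minimally connected hypergraphs of \cite{itw}. Join two users if they share a hyperedge, and let $\gamma=\min_hH(\RY_h|\Zw)$, where $\RY_h$ is the variable of hyperedge $h$. Each hyperedge is the only one crossing some cut, so $C^*\le\gamma$. Each edge $e$ has $\dim\bar\cY_e\ge\gamma$, so the step with $S=\{e_0\}$ is always available.
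\end{remark}

\subsection{Proof of Theorem~\ref{thm:general}}
For a PIN, Lemmas~\ref{lem:partition} and~\ref{lem:edges} give $(|\cP|-1)I_\cP\le n(\cP)$. We also have $f(u)\le r(u)\dim\bar\cX$ for every $u$. With \eqref{eq:strength}, this yields
\begin{equation}\label{eq:easy}
C^*\le\min\{\CS,\ M-n_w\}.
\end{equation}

\subsubsection{PIN with $H(\Zw)\le\CS$}
Let $u$ be a placement with $r(u)\ge1$ and partition $\cP$. If $r(u)=|\cP|-1$, then $f(u)\ge C^*r(u)$ by Lemma~\ref{lem:partition}. So assume $r(u)\le|\cP|-2$.

The edges with $\ell_e\ne0$ are those that join different blocks of $\cP$. Let $N$ be the kernel of the map $(y_e)\mapsto\sum_e\ell_e\otimes\bar y_e$ on the direct sum of their spaces $\cY_e$. By Lemma~\ref{lem:edges}, $f(u)=n(\cP)-\dim N$.

Extend the field, which changes no dimension, until there is a functional $\theta$ with $\theta(\ell_e)\ne0$ for all these edges. The map $(y_e)\mapsto\sum_e\theta(\ell_e)y_e$ is injective, because the edge spaces of a PIN are independent. It sends $N$ into $\cW$. Hence $\dim N\le n_w\le\CS$. By \eqref{eq:strength} and \eqref{eq:easy},
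\[
f(u)\ge(|\cP|-1)\CS-\CS\ge\CS\,r(u)\ge C^*r(u).
\]
Lemma~\ref{lem:ach} completes the proof.

\subsubsection{PIN with a typical wiretapper}
Let $d=M-n_w$ and $\gamma=\min\{\CS,d\}$. If $\gamma=0$, the source is tight by \eqref{eq:easy} and Lemma~\ref{lem:ach}. So assume $\gamma>0$.

Draw a uniform $d\times M$ matrix over $\F_q$, with columns $y_1,\dots,y_M$, and let $\cW$ be its kernel. Given that the matrix has rank $d$, the space $\cW$ is uniform among the subspaces of dimension $n_w$. We may then identify $\bar\cX$ with $\F_q^d$, and the image of the $t$th edge symbol with $y_t$.

Fix a placement $u$ over $\F_p$, and let $\ell_t$ be the vector $\ell_e$ of the edge that carries symbol $t$. By Lemma~\ref{lem:edges}, $f(u)$ is the rank of the family $(\ell_t\otimes y_t)$. By Lemma~\ref{lem:union} in the Appendix, there are disjoint sets $I_1,\dots,I_d$, each indexing linearly independent vectors $\ell_t$, of total size
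\[
\nu=\min_{S\subseteq\{1,\dots,M\}}\big(d\dim L_S+M-|S|\big),
\]
where $L_S=\spn\{\ell_t:t\in S\}$.

The placement $u$ modulo $L_S$ has at least $r(u)-\dim L_S+1$ distinct points. No symbol in $S$ joins two of them. By \eqref{eq:strength}, $M-|S|\ge\CS(r(u)-\dim L_S)$. Hence $\nu\ge\gamma\,r(u)$.

If we set $y_t$ equal to the $j$th unit vector for all $t\in I_j$, then $\nu$ of the vectors $\ell_t\otimes y_t$ are independent. So some $\nu\times\nu$ minor of the family is a nonzero polynomial, of degree at most $M$, in the entries of the $y_t$. By the Schwartz--Zippel lemma, it vanishes with probability at most $M/q$. Likewise, the matrix has rank below $d$ with probability at most $M/q$.

Every placement over $\F_p$ is affinely equivalent to one of the $p^{m(m-1)}$ placements in $\F_p^{m-1}$. So with probability at least $1-Mp^{m^2}/q$, the matrix has rank $d$ and $f(u)\ge\gamma\,r(u)$ for all placements over $\F_p$. Conditioning on rank $d$ cannot lower this probability. For every such $\cW$, Lemma~\ref{lem:partition} and \eqref{eq:easy} give $C^*=\gamma$, and Lemma~\ref{lem:ach} gives tightness.

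\subsubsection{Three users in characteristic two}
A line over $\F_2$ has only two points. Hence the distinct points of any placement of three users over $\F_2$ are affinely independent. Lemmas~\ref{lem:partition} and~\ref{lem:ach} give the result. \qed

\section{Explicit nonlinear protocol on the diamond}\label{sec:protocol}

This section proves Theorem~\ref{thm:sharp}. The \emph{diamond source} has users $00,01,10,11$ and five independent uniform symbols $a_0,a_1,b_0,b_1,c\in\F_q$. User $ij$ observes $a_i$ and $b_j$. Users $01$ and $10$ also observe $c$. This is a PIN on a four-cycle with one chord. The wiretapper observes
\[
\alpha=a_1-a_0,\qquad\beta=b_1-b_0,
\]
so $H(\RZ_V|\Zw)=3$.

Place user $ij$ at the point $(i,j)\in\F_p^2$. Since $\bar a_0=\bar a_1$ and $\bar b_0=\bar b_1$, Lemma~\ref{lem:edges} shows that $T(u)$ has the basis
\begin{equation}\label{eq:square}
(0,1)\otimes\bar a_0,\qquad(1,0)\otimes\bar b_0,\qquad(1,-1)\otimes\bar c .
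\end{equation}
Thus Lemma~\ref{lem:linear} applies with $\lambda=3/2$. The next lemma beats this value.

\begin{lemma}\label{lem:diamond}
For $n=4q^6+6$, the diamond source has a deterministic scheme with perfect omniscience and
\[
H(\RZ_V^n|\RF,\Zw^n)\ge\tfrac32n+1 .
\]
\end{lemma}

The users $00,01,10$ form a triangle with edges $a_0,b_0,c$. A natural linear scheme pairs up symbols from different edges of this triangle and publishes the sum of each pair, leaking half a symbol per symbol. We leave six samples of $a_0$ unpaired, which saves three symbols of leakage. The users then learn those six samples through nonlinear terms added to the sums, at a cost of at most two symbols.

\subsection{The protocol}
Let $N=q^6$, so that $n=4N+6$. Let $g_0,g_1\in\F_q^6$ be the first six samples of $a_0$ and $a_1$, and put $t=g_1-g_0$. Index the coordinates of $\F_q^N$ by $\F_q^6$. Write $\delta_v$ for the unit vector at $v$, and $\sigma_g$ for the linear map with $\sigma_g\delta_v=\delta_{v-g}$. Put $D=\delta_t$. The wiretapper knows $t$, and hence $D$.

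The remaining symbols of the triangle are $4N$ samples of $a_0$ and $4N+6$ samples each of $b_0$ and $c$. Divide them into $2N$ pairs of type $(a_0,b_0)$, $2N$ pairs of type $(a_0,c)$, and $2N+6$ pairs of type $(b_0,c)$. Among these, select four disjoint batches of $N$ pairs:
\[
(b_0^{(1)},c^{(1)}),\ \ (a_0^{(2)},b_0^{(2)}),\ \ (a_0^{(3)},c^{(3)}),\ \ (a_0^{(4)},b_0^{(4)}).
\]
Each entry is a vector in $\F_q^N$. The vectors $a_1^{(l)},\alpha^{(l)}$ consist of the samples taken at the same times as $a_0^{(l)}$, and likewise $b_1^{(l)},\beta^{(l)}$ for $b_0^{(l)}$. Put $x=a_0^{(3)}$ and $y=b_0^{(2)}$.

\emph{Step 1.} User $10$ publishes
\[
M_1=b_0^{(1)}+c^{(1)}+\delta_{g_1}.
\]
Users $00$ and $01$ both know $g_0$. User $00$ computes $s=\sigma_{g_0}b_0^{(1)}$, and user $01$ computes $\sigma_{g_0}(M_1-c^{(1)})=s+D$.

\emph{Step 2.} User $00$ publishes
\[
M_2=a_0^{(2)}+y-s.
\]
User $01$ computes $M_2-a_0^{(2)}+(s+D)=y+D$ and publishes $(y+D)-b_1^{(2)}=D-\beta^{(2)}$. From this, user $11$ obtains $y+D$. Each user $ij$ now knows $y+jD$.

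\emph{Step 3.} User $01$ publishes
\[
M_3=x+c^{(3)}+(y+D).
\]
User $10$ computes $M_3-c^{(3)}-y=x+D$ and publishes $(x+D)-a_1^{(3)}=D-\alpha^{(3)}$. From this, user $11$ obtains $x+D$. Each user $ij$ now knows $x+iD$.

\emph{Step 4.} With $\circ$ the coordinatewise product, each user $ij$ publishes
\[
M_{ij}=a_i^{(4)}+b_j^{(4)}+(x+iD)\circ(y+jD).
\]
Since $D$ is the unit vector at $t$,
\begin{equation}\label{eq:expand}
M_{ij}=M_{00}+i(\alpha^{(4)}+y_tD)+j(\beta^{(4)}+x_tD)+ijD .
\end{equation}

\emph{Step 5.} For each pair outside the four batches, the user of the triangle who observes both symbols publishes their sum.

\emph{Step 6.} User $10$ publishes $\alpha^n$, and user $01$ publishes $\beta^n$. We check below that they can compute these.

\subsection{Proof of Lemma~\ref{lem:diamond}}
\emph{Omniscience.} By \eqref{eq:expand},
\[
M_{00}-M_{01}-M_{10}+M_{11}=D,
\]
so $t$ is public after Step 4. Every user observes $g_0$ or $g_1$, and therefore learns both.

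Each user of the triangle observes at least one symbol of every pair, so it learns the pair once it knows the sum. From $M_1$ and $g_1$ it gets the sums of batch 1, and hence $s$. From $M_2$ and $s$ it gets batch 2, and hence $y$. From $M_3$ and $y+D$ it gets batch 3, and hence $x$. From $M_{00}$ and $x\circ y$ it gets batch 4. Step 5 supplies the remaining pairs.

So users $00,01,10$ all know $a_0^n,b_0^n,c^n$. In particular Step 6 can be carried out, and it gives them $a_1^n$ and $b_1^n$. Step 6 also gives user $11$ the vectors $a_0^n,b_0^n$. These are the observations of user $00$, so user $11$ decodes as user $00$ does.

\emph{Leakage.} The messages $M_1,M_2,M_3,M_{00}$ and those of Step 5 contain one symbol per pair, $6N+6$ symbols in all. The second messages of Steps 2 and 3, and the messages of Step 6, are functions of $\Zw^n$. By \eqref{eq:expand}, the messages $M_{01},M_{10},M_{11}$ are functions of $\Zw^n$, $M_{00}$ and the two symbols $x_t,y_t$. Hence
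\[
I(\RF\wedge\RZ_V^n|\Zw^n)\le H(\RF|\Zw^n)\le6N+8=\tfrac32n-1 .
\]
Since $H(\RZ_V^n|\Zw^n)=3n$, the lemma follows. \qed

\subsection{Proof of Theorem~\ref{thm:sharp}}
Repeating the scheme of Lemma~\ref{lem:diamond} on successive blocks gives $H(\RZ_V|\Zw)-\RL\ge\frac32+\eta$ for the diamond source. In both parts below, the lower bound on $\CW$ follows from the one on $H(\RZ_V|\Zw)-\RL$ by Proposition~\ref{prop:dual}.

\subsubsection{Graphs that are not cacti}
Some edge of $G$ lies on two cycles. Hence $G$ contains two vertices $v,v'$ joined by three internally disjoint paths. Since $G$ is simple, two of these paths have interior vertices. Call their interiors $V_{00}$ and $V_{11}$. Let $V_{01}$ consist of $v$ and the interior of the third path, and let $V_{10}=\{v'\}$. Add the other vertices one at a time, each to a set to which it is adjacent. This partitions $V$ into four connected sets, and $G$ has five edges that join them as in the diamond.

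Put $a_0,a_1,b_0,b_1,c$ on these five edges, and let $\Zw=(\alpha,\beta)$. Choose a spanning tree of each $V_{ij}$, and give its edges $n_e=3$. Give all other edges $n_e=0$.

Place all of $V_{ij}$ at $(i,j)$. The tree edges have $\ell_e=0$, so $T(u)$ again has the basis \eqref{eq:square}. Lemma~\ref{lem:linear} applies with $\lambda=3/2$.

For the nonlinear scheme, note that at most three diamond symbols enter each $V_{ij}$. Relay each of them to all of $V_{ij}$ along the spanning tree, using a separate symbol of each tree edge as a one-time pad. Publish the unused tree symbols. All these messages are jointly independent of the diamond symbols. Then let one vertex of $V_{ij}$ play user $ij$ in Lemma~\ref{lem:diamond}.

Every vertex of $V_{ij}$ has the observations of user $ij$. It therefore recovers all diamond symbols, and from them all the pads. The wiretapper's equivocation about the diamond symbols is the same as in Lemma~\ref{lem:diamond}. So $H(\RZ_V|\Zw)-\RL\ge\frac32+\eta$.

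\subsubsection{The threshold $H(\Zw)\le\CS$}
On the users $00,01,10,11$, take the following independent sources:
\begin{itemize}
\item one diamond source;
\item $k-1$ copies of the path $00,01,10,11$, with edge symbols $a_0,c,a_1$ and wiretapper $a_1-a_0$;
\item $k-1$ copies of the path $00,10,01,11$, with edge symbols $b_0,c,b_1$ and wiretapper $b_1-b_0$.
\end{itemize}
Together they form a PIN with $H(\Zw)=2k$.

A partition into two, three or four blocks is crossed by at least $2$, $4$ or $5$ edges of the diamond, respectively. It is crossed by at least $|\cP|-1$ edges of each path. By \eqref{eq:strength}, $\CS\ge\frac53+2(k-1)=2k-\frac13$, and the partition into singletons gives equality.

For the placement $u_{ij}=(i,j)$, the diamond contributes $3$ to $f(u)$ and each path contributes $2$. So $f(u)=4k-1$, and Lemma~\ref{lem:linear} applies with $\lambda=2k-\frac12$.

By Theorem~\ref{thm:cactus}, each path source has $H(\RZ_V|\Zw)-\RL=1$. Running the schemes for the independent sources side by side gives
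\[
H(\RZ_V|\Zw)-\RL\ge\tfrac32+\eta+2(k-1)=\lambda+\eta .
\]
This completes the proof. \qed

\section{Conclusion and future direction}\label{sec:conc}

We have determined $\CW$ and $\RL$ for all finite linear sources that factorize over a cactus, and for the three further classes in Theorem~\ref{thm:general}. In each case the two quantities are dual and one linear scheme attains both. On every other connected graph, linear schemes are suboptimal for some PIN source with a linear wiretapper.

Two questions remain open. The first is the capacity of a general PIN with a linear wiretapper. Even for the diamond source we know only that $\frac32+\eta\le\CW\le\frac53$, and we have not tried to optimize $\eta$. The second is whether $\RL=H(\RZ_V|\Zw)-\CW$ for every FLS. Our nonlinear scheme is itself an omniscience scheme, so it does not contradict this half of the conjecture.

\begin{thebibliography}{99}
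\bibitem{cn} I.~Csisz\'ar and P.~Narayan, ``Secrecy capacities for multiple terminals,'' \emph{IEEE Trans. Inf. Theory}, vol.~50, no.~12, pp.~3047--3061, 2004.
\bibitem{ga} A.~A. Gohari and V.~Anantharam, ``Information-theoretic key agreement of multiple terminals, Part I,'' \emph{IEEE Trans. Inf. Theory}, vol.~56, no.~8, 2010.
\bibitem{ckvz} C.~Chan, N.~Kashyap, P.~K. Vippathalla, and Q.~Zhou, ``Secure information exchange for omniscience,'' in \emph{Proc. IEEE ISIT}, 2020.
\bibitem{tree} P.~K. Vippathalla, C.~Chan, N.~Kashyap, and Q.~Zhou, ``Secret key agreement and secure omniscience of tree-PIN source with linear wiretapper,'' in \emph{Proc. IEEE ISIT}, 2021, pp.~1624--1629; arXiv:2102.01771.
\bibitem{long} P.~K. Vippathalla, C.~Chan, N.~Kashyap, and Q.~Zhou, ``Wiretap secret key agreement via secure omniscience,'' arXiv:2112.00394.
\bibitem{itw} P.~K. Vippathalla, C.~Chan, N.~Kashyap, and Q.~Zhou, ``Positivity of secret key capacity for hypergraphical sources with a linear wiretapper,'' in \emph{Proc. IEEE ITW}, 2022, pp.~726--731.
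\bibitem{ps} A.~Poostindouz and R.~Safavi-Naini, ``Wiretap secret key capacity of tree-PIN,'' arXiv:1903.06134.
\bibitem{fr} M.~Fortin and C.~Reutenauer, ``Commutative/noncommutative rank of linear matrices and subspaces of matrices of low rank,'' \emph{S\'em. Lothar. Combin.}, vol.~52, 2004.
\bibitem{iqs} G.~Ivanyos, Y.~Qiao, and K.~V. Subrahmanyam, ``Constructive non-commutative rank computation is in deterministic polynomial time,'' \emph{Comput. Complexity}, vol.~27, 2018; arXiv:1512.03531.
\bibitem{fkn} U.~Feige, J.~Kilian, and M.~Naor, ``A minimal model for secure computation,'' in \emph{Proc. ACM STOC}, 1994.
\bibitem{ikmop} Y.~Ishai, E.~Kushilevitz, S.~Meldgaard, C.~Orlandi, and A.~Paskin-Cherniavsky, ``On the power of correlated randomness in secure computation,'' in \emph{Proc. TCC}, 2013.
\bibitem{bgw} M.~Ben-Or, S.~Goldwasser, and A.~Wigderson, ``Completeness theorems for non-cryptographic fault-tolerant distributed computation,'' in \emph{Proc. ACM STOC}, 1988.
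\bibitem{ch} T.~A. Courtade and T.~R. Halford, ``Coded cooperative data exchange for a secret key,'' arXiv:1407.0333.
\bibitem{av} D.~Alabi and L.~R. Varshney, ``A zero-sum characterization of conference key distillation from stabilizer codes,'' arXiv:2612.51143.
\bibitem{pin} S.~Nitinawarat, C.~Ye, A.~Barg, P.~Narayan, and A.~Reznik, ``Secret key generation for a pairwise independent network model,'' \emph{IEEE Trans. Inf. Theory}, vol.~56, no.~12, 2010.
\bibitem{zero} C.~Chan, M.~Mukherjee, N.~Kashyap, and Q.~Zhou, ``Multiterminal secret key agreement at asymptotically zero discussion rate,'' in \emph{Proc. IEEE ISIT}, 2018; arXiv:1802.04955.
\bibitem{schrijver} A.~Schrijver, \emph{Combinatorial Optimization: Polyhedra and Efficiency}. Springer, 2003.
\end{thebibliography}

\appendix[Known results used in the proofs]

For a linear space $\cB$ of linear maps and a subspace $N$ of their domain, $\cB(N)$ denotes the span of the images of $N$ under all maps in $\cB$.

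\begin{lemma}[{\cite[Theorem 1.5 and Corollary 1.7]{iqs}}]\label{lem:blowup}
Let $\cB$ be a linear space of maps $Q\to Q'$ between finite-dimensional spaces over a finite field. Suppose that $\dim\cB(N)\ge\dim N$ for every subspace $N\subseteq Q$. Then, for some $d\ge1$, some $d\times d$ block matrix with all blocks in $\cB$ is injective.
\end{lemma}

The cited statements treat the case $\dim Q=\dim Q'$, to which the general case reduces as follows. The hypothesis gives $\dim Q\le\dim Q'$. Add a summand $Q''$ to $Q$ so that the dimensions agree, and let $\cB'$ consist of all maps $Q\oplus Q''\to Q'$ whose restriction to $Q$ lies in $\cB$. If $N\not\subseteq Q$, then $\cB'(N)=Q'$, so $\cB'$ also satisfies the hypothesis. An invertible block matrix over $\cB'$ restricts to an injective block matrix over $\cB$.

\begin{lemma}[{Matroid union, \cite[Chapter 42]{schrijver}}]\label{lem:union}
Let $\ell_1,\dots,\ell_M$ be vectors and let $d\ge1$. The largest total size of $d$ disjoint subsets of $\{1,\dots,M\}$, each indexing a linearly independent family, is
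\[
\min_{S\subseteq\{1,\dots,M\}}\big(d\dim\spn\{\ell_t:t\in S\}+M-|S|\big).
\]
\end{lemma}

\end{document}
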